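# A Short Proof of a Corrected Ensemble Theorem for Fréchet Dimension Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Sufficient dimension reduction for a response in a metric space can be carried out by applying classical methods to a family of real-valued transformations of the response. The main theorem of Zhang, Xue and Li (2021) asserts that, for a regular response distribution, the central mean subspaces generated by any bounded cc-universal kernel span the Fréchet central subspace. We show that this is false as stated, so that no proof at full strength exists. We then give a short, self-contained proof of a corrected theorem. Under exactly the original hypotheses, the conclusion holds if the kernel is exponentiated, or if central mean subspaces are replaced by central subspaces. The original conclusion holds for compactly supported responses, and without compactness for Gaussian, Laplacian and bounded Taylor kernels. This covers the ensembles proposed for Wasserstein space, positive definite matrices and the sphere. We also give a necessary and sufficient condition for the original conclusion to hold for every predictor.

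## 1 Introduction

Distributions, covariance matrices and directions often appear as responses in regression. The Fréchet regression of Petersen and Müller (2019) treats them as points of a metric space. Its nonparametric versions need a predictor of low dimension, which makes sufficient dimension reduction (SDR; Li 1991) a natural first step.

Let $X$ be a random vector in $\mathbb R^p$ and $Y$ a random element of a metric space $(\Omega_Y,d)$. A subspace $\mathcal S$ is *sufficient* if $Y\perp\!\!\!\perp X\mid P_{\mathcal S}X$, where $P_{\mathcal S}$ is the orthogonal projection. The smallest such subspace is the central subspace $\mathcal S_{Y|X}$ (Cook 1996). For a real function $f$, the central mean subspace $\mathcal S_{E[f(Y)|X]}$ is the smallest $\mathcal S$ for which $E[f(Y)|X]$ is a function of $P_{\mathcal S}X$ (Cook and Li 2002).

Yin and Li (2011) recovered the central subspace by pooling central mean subspaces over a family of functions, called an ensemble. Zhang, Xue and Li (2021), henceforth ZXL, carried this idea to metric spaces with the family $\{\kappa(\cdot,y):y\in\Omega_Y\}$ generated by a kernel $\kappa$. Their Theorem 1 says that this family recovers $\mathcal S_{Y|X}$ whenever $\kappa$ is bounded and cc-universal and the law of $Y$ is regular.

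Our aim is a simpler proof of that theorem. It cannot be met in full, because the theorem has a counterexample. We establish the following instead.

- **The exact condition.** The family works for every predictor if and only if no nonzero bounded centered function of $Y$ is orthogonal to it. A bounded cc-universal kernel can violate this condition.
- **Two repairs under the original hypotheses.** The central subspaces of the variables $\kappa(Y,y)$ always span $\mathcal S_{Y|X}$. So do the central mean subspaces of the variables $e^{\kappa(Y,y)}$.
- **The original conclusion for the kernels in use.** It holds for all the Gaussian, Laplacian and bounded Taylor kernels of ZXL, and for every bounded cc-universal kernel when the response has compact support.

ZXL reach their applications through an $L_2$-density lemma, the ensemble theorem, and several results establishing cc-universality. We replace that chain by two lemmas, one about a residual and one about a sum of squares. No kernel has to be shown universal.

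The ingredients have close precedents. Fukumizu, Bach and Jordan (2009, Theorem 4 and Proposition 5) connected conditional independence and $L_2$-density with *characteristic* kernels, those whose expectations determine a distribution. Our Lemma 1 is a version of this connection for one fixed response distribution, proved with residuals in the manner of Daudin (1980). That a universal kernel on a compact space is characteristic is standard (Gretton et al. 2012). That this reasoning does not extend to noncompact spaces is known from Carmeli et al. (2010) and Sriperumbudur, Fukumizu and Lanckriet (2011).

The expansion into monomials in Lemma 2 comes from Steinwart (2001) and Christmann and Steinwart (2010). Guella (2020), Wynne and Duncan (2022), and Ziegel, Ginsbourger and Dümbgen (2022) showed that Gaussian kernels on Hilbert spaces are characteristic. We borrow the Gaussian reweighting, the finite-dimensional projections and the mixture argument of the last paper.

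To our knowledge, the shortest valid route previously available for Gaussian and Laplacian kernels combines Fukumizu et al. with Ziegel et al. It passes through conditional distributions and a theorem on measurable inverses. Our proof needs neither, and uses only textbook measure theory. We have not found the counterexample to the ensemble theorem, or the two repairs, in the literature. Our comparison with ZXL refers to their main text, as we have not examined their supplement.

Section 2 gives the condition, the counterexample and the corrected theorem. Section 3 treats particular metric spaces, Section 4 derives Fisher consistency, and Section 5 concludes. The proofs of the numbered results are in the Supplementary Material at the end.

## 2 Characterizing the Fréchet Central Subspace

Let $P_Y$ be the law of $Y$ on the Borel sets of $\Omega_Y$. Following ZXL, we assume that the central and central mean subspaces named in a statement exist. We call $P_Y$ *regular* if, for every Borel set $B$ and $\varepsilon>0$, there are a compact $K$ and an open $G$ with $K\subseteq B\subseteq G$ and $P_Y(G\setminus K)<\varepsilon$.

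### 2.1 Two types of ensembles and an exact condition

Let $\mathfrak F$ be a family of bounded Borel functions on $\Omega_Y$. It is a *CMS-ensemble* if
$$
\operatorname{span}\{\mathcal S_{E[f(Y)|X]}:f\in\mathfrak F\}=\mathcal S_{Y|X},
$$
and a *CS-ensemble* if
$$
\operatorname{span}\{\mathcal S_{f(Y)|X}:f\in\mathfrak F\}=\mathcal S_{Y|X}.
$$
The first property supports methods such as ordinary least squares and the outer product of gradients. The second supports methods such as sliced inverse regression.

**Definition 1.** A *contrast* is a bounded Borel function $u$ with $E[u(Y)]=0$. The family $\mathfrak F$ is *total* if every contrast satisfying $E[u(Y)f(Y)]=0$ for all $f\in\mathfrak F$ vanishes $P_Y$-almost everywhere.

Totality involves only $P_Y$. The next lemma shows that it is exactly the condition needed.

**Lemma 1.**

1. *If $\mathfrak F$ is total, then it is both a CMS-ensemble and a CS-ensemble.*
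2. *If $\{e^f:f\in\mathfrak F\}$ is total, then $\mathfrak F$ is a CS-ensemble.*
3. *If $\mathfrak F$ is not total, there is a joint law with marginals $X\sim N(0,I_p)$ and $Y\sim P_Y$ for which $\mathcal S_{Y|X}=\operatorname{span}(e_1)$, while $\mathcal S_{E[f(Y)|X]}=\{0\}$ for every $f\in\mathfrak F$. Here $e_1$ is the first coordinate vector.*

### 2.2 Insufficiency of cc-universality

As in Micchelli, Xu and Zhang (2006), a *kernel* is a continuous, symmetric, positive semidefinite function $\kappa:\Omega_Y\times\Omega_Y\to\mathbb R$. Let $\mathcal H_Y$ be its reproducing kernel Hilbert space, and let $\mathcal H_Y(K)$ be the closed span of $\{\kappa(\cdot,y):y\in K\}$ in $\mathcal H_Y$. The kernel is *cc-universal* if, for every compact $K$, the restrictions to $K$ of members of $\mathcal H_Y(K)$ are uniformly dense in $C(K)$.

Theorem 1 of ZXL is the following assertion.

> If $\kappa$ is bounded and cc-universal and $P_Y$ is regular, then $\{\kappa(\cdot,y):y\in\Omega_Y\}$ is a CMS-ensemble.

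It fails on a closed subset of the real line.

**Proposition 1.** *Let $\Omega_Y=\mathbb Z\setminus\{0\}$ with the usual distance, and put*
$$
b_j=\operatorname{sgn}(j)\,2^{-|j|},\qquad \kappa(i,j)=1\{i=j\}-\tfrac32\,b_ib_j .
$$
*Let $X\sim N(0,I_p)$ and $Y=\operatorname{sgn}(X_1)\,J$, where $J$ is independent of $X$ and $P(J=j)=2^{-j}$ for $j\ge1$. Then $\kappa$ is bounded and cc-universal and $P_Y$ is regular, but*
$$
\mathcal S_{Y|X}=\operatorname{span}(e_1),\qquad \mathcal S_{E[\kappa(Y,j)|X]}=\{0\}\quad\text{for all }j\in\Omega_Y .
$$

The difficulty is that cc-universality gives no control of an approximating function outside the compact set. In this example a combination of the functions $\kappa(\cdot,j)$ can equal $\operatorname{sgn}$ on any finite set, and hence with probability arbitrarily close to one. Yet every such combination is orthogonal to $\operatorname{sgn}$ in $L_2(P_Y)$.

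**Remark 1.** The same failure occurs for the sinc kernel on $\mathbb R$,
$$
\kappa(t,y)=\frac{\sin(t-y)}{t-y}=\frac12\int_{-1}^1e^{is(t-y)}\,ds,
$$
which is bounded and cc-universal (Sriperumbudur et al. 2011). Let $Y$ have density $(1-\cos t)/(\pi t^2)$, whose characteristic function is $(1-|s|)_+$, and let $u(t)=\cos 2t$. Then $E[u(Y)e^{isY}]=0$ for $|s|\le1$. Thus $u$ is a nonzero contrast orthogonal to every $\kappa(\cdot,y)$, and part 3 of Lemma 1 applies.

### 2.3 Construction of the ensembles

Let $\rho$ be a continuous injection of $\Omega_Y$ into a real Hilbert space, and let $\gamma>0$. We consider three types of kernels.

- **Taylor type:** $\kappa(y,y')=\sum_{n\ge0}a_n\langle\rho(y),\rho(y')\rangle^n$, where $a_0\ge0$, $a_n>0$ for $n\ge1$, and $\sup_y\kappa(y,y)<\infty$.
- **Gaussian type:** $\kappa(y,y')=\exp(-\gamma\|\rho(y)-\rho(y')\|^2)$.
- **Laplacian type:** $\kappa(y,y')=\exp(-\gamma\|\rho(y)-\rho(y')\|)$.

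All three are handled by one lemma, in which $Y'$ denotes an independent copy of $Y$.

**Lemma 2.** *Suppose $P_Y$ is regular. Let $v$ be a Borel function with $E[|v(Y)|e^{c\|\rho(Y)\|}]<\infty$ for every $c>0$, and put*
$$
q_n(v)=E\big[v(Y)v(Y')\langle\rho(Y),\rho(Y')\rangle^n\big],\qquad n=0,1,\dots
$$
*Then every $q_n(v)$ is nonnegative. If all of them are zero, then $v(Y)=0$ almost surely.*

We can now state the corrected theorem. The choice $D=\Omega_Y$ gives the family of ZXL. Smaller sets $D$ are used in Section 4.

**Theorem 1.** *Suppose $P_Y$ is regular and $D$ is a Borel set with $P_Y(D)=1$. Let $\mathfrak F=\{\kappa(\cdot,y):y\in D\}$.*

1. *If $\kappa$ is bounded and cc-universal, then $\mathfrak F$ is a CS-ensemble and $\{e^{\kappa(\cdot,y)}:y\in D\}$ is a CMS-ensemble.*
2. *The family $\mathfrak F$ is itself a CMS-ensemble, and also a CS-ensemble, in either of the following cases:*
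   - *(a) $\kappa$ is bounded and cc-universal, and $P_Y$ has compact support;*
   - *(b) $\kappa$ is of Taylor, Gaussian or Laplacian type.*

Part 1 has precisely the hypotheses of ZXL. Its proof uses cc-universality only to separate pairs of points. The CS-ensemble statement concerns each variable $\kappa(Y,y)$ separately, so it is not a consequence merely of these variables jointly determining $Y$. In this respect it resembles the identification of a law by its distance profiles in Dubey, Chen and Müller (2024).

## 3 Common Metric Spaces and their Ensembles

Every Borel probability measure on a complete separable metric space, or on a $\sigma$-compact one, is regular. To apply Theorem 1 to the following spaces, we therefore only need to exhibit $\rho$.

### 3.1 Wasserstein space

For a closed interval $I\subseteq\mathbb R$, possibly unbounded, the space $\mathcal W_2(I)$ is complete and separable (Panaretos and Zemel 2020, Section 2.2). Its distance $d_W$ is the $L_2(0,1)$ distance between quantile functions. Let $\rho(y)$ be the quantile function of $y$. Then $\exp(-\gamma d_W^2)$ and $\exp(-\gamma d_W)$ are of Gaussian and Laplacian type, so both generate CMS-ensembles.

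### 3.2 Positive definite matrices

The cone of symmetric positive definite $r\times r$ matrices is $\sigma$-compact. Take $\rho(y)=y$ for the Frobenius distance and $\rho(y)=\log y$ for the log-Euclidean distance. In either case the Gaussian and Laplacian kernels generate CMS-ensembles.

### 3.3 The sphere and spaces of negative type

On the unit sphere, let $\rho(y)=y$ and $t=\langle y,y'\rangle$. The geodesic Laplacian kernel is
$$
\exp(-\gamma\arccos t)=e^{-\gamma\pi/2}\exp(\gamma\arcsin t).
$$
The series $\arcsin t=t+t^3/6+\cdots$ has nonnegative coefficients and converges at $t=1$, a familiar tool for kernels on spheres (see Gneiting 2013). Hence the Taylor coefficients of the kernel satisfy $a_n\ge e^{-\gamma\pi/2}\gamma^n/n!$ and sum to one. The kernel is of Taylor type and generates a CMS-ensemble.

More generally, Schoenberg (1938) showed that a metric of negative type has the form $d(y,y')=\|\rho(y)-\rho(y')\|^2$ for a map $\rho$ into a Hilbert space. Such a map is continuous and injective, so $\exp(-\gamma d)$ is of Gaussian type. It generates a CMS-ensemble whenever $P_Y$ is regular.

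## 4 Fisher Consistency of the Ensemble Estimates

An ensemble estimate averages candidate matrices $M_0(y)$, one for each function $\kappa(\cdot,y)$. Theorem 1 holds for every set $D$ of probability one, so this average loses no direction.

**Corollary 1.** *Let $M_0(y)$ be a measurable, $P_Y$-integrable family of symmetric positive semidefinite $p\times p$ matrices. Suppose one of the following holds.*

1. *The hypotheses of part 2 of Theorem 1 are satisfied, and $M_0(y)$ has column space $\mathcal S_{E[\kappa(Y,y)|X]}$ for almost every $y$.*
2. *The hypotheses of either part of Theorem 1 are satisfied, and $M_0(y)$ has column space $\mathcal S_{\kappa(Y,y)|X}$ for almost every $y$.*

*Then $M=\int M_0(y)\,dP_Y(y)$ has column space $\mathcal S_{Y|X}$.*

For a method with a bandwidth, $M_0(y)$ is the limiting candidate matrix as the bandwidth tends to zero. The Fisher consistency results of ZXL (Theorem 2 and Corollary 2) also assume that $P_Y$ charges every nonempty open set and that $M_0$ is continuous. Neither assumption is needed here.

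## 5 Discussion

The ensemble theorem of ZXL is false in its stated generality, but the ensembles they recommend are valid. Their convergence rate theorem does not depend on it. For an arbitrary bounded cc-universal kernel, the inverse regression ensembles need no change. The mean-based ensembles are repaired by exponentiating each entry of the kernel matrix.

The theorem has also been cited for density of $\mathcal H_Y$ in $L_2(P_Y)$, possibly after adding constants. Zhang, Li and Xue (2022) use it in this way for Gaussian and Laplacian kernels, and Soale (2026) quotes it for bounded cc-universal kernels in general. Proposition 1 refutes the general statement. The Gaussian and Laplacian cases remain true for regular $P_Y$, since our proofs for those kernels apply unchanged to every $u\in L_2(P_Y)$, centered or not.

## References

Carmeli, C., De Vito, E., Toigo, A. and Umanità, V. (2010). Vector valued reproducing kernel Hilbert spaces and universality. *Analysis and Applications* 8, 19–61.

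Christmann, A. and Steinwart, I. (2010). Universal kernels on non-standard input spaces. *Advances in Neural Information Processing Systems* 23, 406–414.

Cook, R. D. (1996). Graphics for regressions with a binary response. *J. Amer. Statist. Assoc.* 91, 983–992.

Cook, R. D. and Li, B. (2002). Dimension reduction for conditional mean in regression. *Ann. Statist.* 30, 455–474.

Daudin, J. J. (1980). Partial association measures and an application to qualitative regression. *Biometrika* 67, 581–590.

Dubey, P., Chen, Y. and Müller, H.-G. (2024). Metric statistics: exploration and inference for random objects with distance profiles. *Ann. Statist.* 52, 757–792.

Fukumizu, K., Bach, F. R. and Jordan, M. I. (2009). Kernel dimension reduction in regression. *Ann. Statist.* 37, 1871–1905.

Gneiting, T. (2013). Strictly and non-strictly positive definite functions on spheres. *Bernoulli* 19, 1327–1349.

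Gretton, A., Borgwardt, K. M., Rasch, M. J., Schölkopf, B. and Smola, A. (2012). A kernel two-sample test. *J. Mach. Learn. Res.* 13, 723–773.

Guella, J. C. (2020). On Gaussian kernels on Hilbert spaces and kernels on hyperbolic spaces. arXiv:2007.14697.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* 86, 316–327.

Micchelli, C. A., Xu, Y. and Zhang, H. (2006). Universal kernels. *J. Mach. Learn. Res.* 7, 2651–2667.

Panaretos, V. M. and Zemel, Y. (2020). *An Invitation to Statistics in Wasserstein Space*. Springer.

Petersen, A. and Müller, H.-G. (2019). Fréchet regression for random objects with Euclidean predictors. *Ann. Statist.* 47, 691–719.

Schoenberg, I. J. (1938). Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.* 44, 522–536.

Soale, A.-N. (2026). Sufficient dimension reduction with multimodal predictor objects. arXiv:2611.13460.

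Sriperumbudur, B. K., Fukumizu, K. and Lanckriet, G. R. G. (2011). Universality, characteristic kernels and RKHS embedding of measures. *J. Mach. Learn. Res.* 12, 2389–2410.

Steinwart, I. (2001). On the influence of the kernel on the consistency of support vector machines. *J. Mach. Learn. Res.* 2, 67–93.

Wynne, G. and Duncan, A. B. (2022). A kernel two-sample test for functional data. *J. Mach. Learn. Res.* 23(73), 1–51.

Yin, X. and Li, B. (2011). Sufficient dimension reduction based on an ensemble of minimum average variance estimators. *Ann. Statist.* 39, 3392–3416.

Zhang, Q., Li, B. and Xue, L. (2022). Nonlinear sufficient dimension reduction for distribution-on-distribution regression. arXiv:2207.04613.

Zhang, Q., Xue, L. and Li, B. (2021). Dimension reduction for Fréchet regression. arXiv:2110.00467. Numbering refers to the revised version stated for cc-universal kernels.

Ziegel, J., Ginsbourger, D. and Dümbgen, L. (2022). Characteristic kernels on Hilbert spaces, Banach spaces, and on sets of measures. arXiv:2206.07588.

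## Supplementary Material

### S.1 Proof of Lemma 1

Let $\mathcal S$ be a subspace and $Z=P_{\mathcal S}X$. Suppose that $E[g(Y)|X]$ is a function of $Z$ for every $g$ in a total family. We show that $\mathcal S$ is sufficient.

For a Borel set $A\subseteq\mathbb R^p$, define
$$
R=1_A(X)-P(X\in A\mid Z),\qquad u(Y)=E(R\mid Y).
$$
Then $u$ is a contrast. Since $R$ is a function of $X$ and $E(R|Z)=0$,
$$
E[u(Y)g(Y)]=E[R\,g(Y)]=E\{R\,E[g(Y)|X]\}=0
$$
for every $g$ in the family. Totality gives $E(R|Y)=0$. Hence, for every Borel $B\subseteq\Omega_Y$,
$$
0=E[R\,1_B(Y)]=E\{1_A(X)[1_B(Y)-P(Y\in B\mid Z)]\}.
$$
As $A$ is arbitrary, $P(Y\in B|X)=P(Y\in B|Z)$. Thus $\mathcal S$ is sufficient.

*Parts 1 and 2.* Let $\mathcal S$ be either of the spans in Section 2.1. A subspace sufficient for $Y$ is sufficient for $f(Y)$ and for its conditional mean, so $\mathcal S\subseteq\mathcal S_{Y|X}$. For both spans, each $E[f(Y)|X]$ is a function of $P_{\mathcal S}X$. For the second span, so is each $E[e^{f(Y)}|X]$. Applying the preceding argument with $g=f$ in part 1, and with $g=e^f$ in part 2, gives $\mathcal S\supseteq\mathcal S_{Y|X}$.

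*Part 3.* Choose a contrast $u$ orthogonal to $\mathfrak F$, with $|u|\le1$ and $\int u^2\,dP_Y>0$. Let $X\sim N(0,I_p)$ and set
$$
P(Y\in B\mid X)=\int_B[1+\operatorname{sgn}(X_1)\,u]\,dP_Y. \tag{S1}
$$
This is a probability measure in $B$, and the marginal law of $Y$ is $P_Y$. For $f\in\mathfrak F$, the conditional mean $E[f(Y)|X]=\int f\,dP_Y$ is constant, so its central mean subspace is $\{0\}$.

By (S1), $\operatorname{span}(e_1)$ is sufficient. Conversely,
$$
E[u(Y)|X]=\operatorname{sgn}(X_1)\int u^2\,dP_Y,
$$
so $\operatorname{sgn}(X_1)$ is a function of $P_{\mathcal S}X$ for every sufficient $\mathcal S$. If $e_1\notin\mathcal S$, then $X_1$ given $P_{\mathcal S}X$ is a nondegenerate normal variable and takes both signs with positive probability. Hence $e_1\in\mathcal S$. ∎

### S.2 Proof of Proposition 1

We have $\sum_jb_j^2=2/3$ and $|\kappa|\le1$. The space is countable and discrete, so $\kappa$ is continuous, $P_Y$ is regular, and the compact sets are the finite sets.

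On a nonempty finite set $K$, the kernel matrix $I-\tfrac32b_Kb_K^{\mathsf T}$ has least eigenvalue
$$
1-\tfrac32\sum_{j\in K}b_j^2>0 .
$$
Thus $\kappa$ is positive definite, and the functions $\kappa(\cdot,j)$, $j\in K$, span all functions on $K$. This proves cc-universality.

The law of $(X,Y)$ is (S1) with $P_Y(\{j\})=2^{-|j|-1}$ and the contrast $u=\operatorname{sgn}$. For every $j$,
$$
E[u(Y)\kappa(Y,j)]=\tfrac12\sum_i b_i\,\kappa(i,j)=\tfrac12\left(b_j-\tfrac32\cdot\tfrac23\,b_j\right)=0 .
$$
The proof of part 3 of Lemma 1 now gives the stated subspaces. ∎

### S.3 Proof of Lemma 2

By regularity, $P_Y$ is carried by a countable union of compact sets. Here and in Section S.4 we replace $\Omega_Y$ by that union. It is separable, so continuous functions of $(y,y')$ are product measurable. The closed span of $\rho(\Omega_Y)$ is also separable. Let $\rho_1,\rho_2,\dots$ be the coordinates of $\rho$ in an orthonormal basis of this span.

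Expanding the inner product and using independence gives
$$
q_n(v)=\sum_{j_1,\dots,j_n}\big(E[v(Y)\rho_{j_1}(Y)\cdots\rho_{j_n}(Y)]\big)^2\ge0,
$$
with $q_0(v)=(E[v(Y)])^2$. Fubini's theorem applies because $\sum_j|\rho_j(y)\rho_j(y')|\le\|\rho(y)\|\,\|\rho(y')\|$.

Suppose every $q_n(v)$ is zero. Then the finite signed measure $d\nu=v\,dP_Y$ annihilates every polynomial in the $\rho_j$. For $t\in\mathbb R^m$, summing the exponential series gives
$$
\int\exp\Big(i\sum_{j\le m}t_j\rho_j\Big)\,d\nu=0,
$$
since the partial sums are dominated by $e^{\|t\|\|\rho\|}$. By uniqueness of Fourier transforms on $\mathbb R^m$, $\nu$ vanishes on $\sigma(\rho_1,\dots,\rho_m)$ for each $m$. By the $\pi$–$\lambda$ theorem, it vanishes on $\sigma(\rho_1,\rho_2,\dots)$.

This $\sigma$-field contains every compact set $K$. Indeed, let $K_0$ be a countable dense subset of $K$. Since $\rho(K)$ is compact and $\rho$ is injective,
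$$
K=\Big\{y:\ \inf_{z\in K_0}\sum_j[\rho_j(y)-\rho_j(z)]^2=0\Big\}.
$$
So $\nu(K)=0$ for every compact $K$. If $\{v>0\}$ or $\{v<0\}$ had positive probability, regularity would give a compact subset of positive probability, and its $\nu$-measure would be nonzero. Hence $v(Y)=0$ almost surely. ∎

### S.4 Proof of Theorem 1

We prove part 2 first. By Lemma 1 it suffices to show that $\mathfrak F$ is total. Let $u$ be a contrast with
$$
E[u(Y)\kappa(Y,y)]=0\quad\text{for all }y\in D. \tag{S2}
$$

*Case (a).* Let $K$ be the support of $P_Y$. The left side of (S2) is continuous in $y$ by dominated convergence, and $D\cap K$ is dense in $K$. So (S2) holds for every $y\in K$. As $\kappa$ is bounded, convergence in $\mathcal H_Y$ implies uniform convergence. Therefore the measure $u\,dP_Y$ annihilates $\mathcal H_Y(K)$, and hence $C(K)$ by cc-universality. A finite signed measure on $K$ annihilating $C(K)$ is zero, so $u(Y)=0$ almost surely.

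*Case (b).* Multiplying (S2) by $u(y)$ and integrating with respect to $P_Y$ gives
$$
Q:=E[u(Y)u(Y')\kappa(Y,Y')]=0.
$$
We show that $Q>0$ if $u$ is not almost surely zero.

For the Taylor type, $\rho$ is bounded because $a_1\|\rho(y)\|^2\le\kappa(y,y)$. The terms of the series have absolute sum at most $\sup_y\kappa(y,y)$, and $q_0(u)=0$. Hence
$$
Q=\sum_{n\ge1}a_nq_n(u),
$$
which is positive by Lemma 2.

For the Gaussian type, put $v=u\,e^{-\gamma\|\rho\|^2}$. This function meets the integrability condition of Lemma 2. Expanding $e^{2\gamma\langle\rho(Y),\rho(Y')\rangle}$ gives
$$
Q=\sum_{n\ge0}\frac{(2\gamma)^n}{n!}\,q_n(v)>0 .
$$
The interchange of sum and expectation is valid because the integrands have absolute sum at most
$$
|u(Y)u(Y')|\exp\{-\gamma(\|\rho(Y)\|-\|\rho(Y')\|)^2\}\le|u(Y)u(Y')| .
$$

For the Laplacian type, use the classical identity
$$
e^{-\gamma r}=E\exp\{-\gamma^2r^2/(2N^2)\},\qquad r\ge0,\quad N\sim N(0,1).
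$$
By Fubini's theorem, $Q$ is an average of the corresponding quantities for Gaussian-type kernels. Each of these is positive, so $Q>0$. This completes part 2.

*Part 1.* Put $\rho(y)=\kappa(\cdot,y)\in\mathcal H_Y$. This map is continuous, since
$$
\|\rho(y)-\rho(y')\|^2=\kappa(y,y)-2\kappa(y,y')+\kappa(y',y').
$$
It is also injective. If $\rho(y)=\rho(y')$ with $y\ne y'$, then $h(y)=h(y')$ for all $h\in\mathcal H_Y$, contradicting cc-universality on $K=\{y,y'\}$.

Since $\kappa$ is bounded,
$$
e^{\kappa(y,y')}=\sum_{n\ge0}\frac{\langle\rho(y),\rho(y')\rangle^n}{n!}
$$
is of Taylor type. Case (b) shows that $\{e^{\kappa(\cdot,y)}:y\in D\}$ is total. Both assertions now follow from parts 1 and 2 of Lemma 1. ∎

### S.5 Proof of Corollary 1

Let $\beta\in\mathbb R^p$. By positive semidefiniteness, $M\beta=0$ if and only if $M_0(y)\beta=0$ for almost every $y$. This holds if and only if $\beta$ is orthogonal to the subspace named in the hypothesis for all $y$ in some Borel set $D$ with $P_Y(D)=1$. By Theorem 1, those subspaces span $\mathcal S_{Y|X}$ for every such $D$. Thus the null space of $M$ is $\mathcal S_{Y|X}^{\perp}$, and its column space is $\mathcal S_{Y|X}$. ∎
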